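# Minimax inference on willingness to pay for a discrete attribute in the random coefficients logit model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random coefficients logit models are often used to value discrete attributes, such as a brand or the presence of a good. This paper asks how precisely that can be done when the distribution of tastes is nonparametric. Coefficients are compactly supported, and the price coefficient is random and bounded away from zero. Consider binary choice, where the attribute has finitely many integer levels and any covariates with non-random coefficients take finitely many values. The minimax error for mean willingness to pay and for consumer surplus is then $\exp\{-(\log n)^{\nu+o(1)}\}$, under a rank condition on attributes and a lower bound on the price density. Here $\nu=1/2$ for bounded prices and $\nu=3/4$ for Gaussian prices, provided the other covariates have no heavier tails. Both functionals are thus identified, yet no estimator attains a polynomial rate. A confidence interval with finite-sample coverage attains this rate for any number of alternatives and coefficients. With more than two alternatives and random alternative-specific constants, the lower bound is proved in two settings: when one price varies, and when valuations of rival goods have no lower bound.

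## 1 Introduction

The random coefficients (RC) logit model is a standard tool for putting a money value on product attributes. A consumer's willingness to pay (WTP) for an attribute is the ratio of its coefficient to the price coefficient. Cost-benefit analysis needs the population mean of this ratio, or the related surplus that consumers obtain from a good. Because parametric restrictions on tastes can drive these numbers, one would like to estimate them without such restrictions.

The attribute being valued is frequently discrete. It may be a dummy variable, a level in a choice experiment, or the constant in a referendum-style valuation survey. The nonparametric identification theorem of Fox et al. (2012) excludes RCs on such covariates. Rafi (2024) states a root-$n$ limit theorem for mean WTP and other averages, and suggests that it would carry over to discrete covariates once identification is established. I know of no result that says what precision is attainable in this case.

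This paper determines the attainable precision in binary choice, up to a factor $\log\log n$ in the exponent. Suppose prices have tails of order $\exp(-c|p|^\gamma)$ with $1<\gamma\le\infty$, where $\gamma=\infty$ stands for bounded prices. Put $\nu=(1+1/\gamma)/2$. Under the conditions summarized in the abstract, the minimax absolute error $\mathcal R_n$ satisfies

$$\exp\{-C(\log n)^{\nu}\log\log n\}\ \le\ \mathcal R_n\ \le\ \exp\{-c(\log n)^{\nu}\}. \tag{1}$$

Since $\nu<1$, the error decays more slowly than every power of $n$. The lower bound holds locally around every taste distribution with a continuous density. It uses infinitely smooth perturbations, and it survives even if the marginal distribution of the price coefficient is known. The upper bound needs neither smoothness nor identification of the taste distribution.

The exponent has a simple interpretation. Both functionals are areas under a demand curve that decays exponentially in price, so a polynomial rate would require tracing demand out to prices of order $\log n$. A sample contains prices up to about $(\log n)^{1/\gamma}$. Analyticity of the logit permits extrapolation to the geometric mean of these two numbers.

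The main difficulty is to show that the remaining structure of the logit does not permit much more. The logit kernel has infinitely many complex poles, and a consumer's coefficients move all of them at once. The proof separates the poles with a differential operator. It shows that, when $N$ derivatives of demand are known, only about $\sqrt N$ poles need to be separated.

Three limitations should be stated at the outset. I do not remove the factor $\log\log n$. The lower bounds do not allow a continuous covariate with a non-random coefficient. With three or more alternatives, I obtain matching bounds only in the two settings of Section 4.3. These do not include the four-mode specification of León and Miguel (2017) that Rafi (2024) estimates.

### 1.1 Related literature

Fox et al. (2012) and Allen and Rehbeck (2020) identify RC distributions from continuous covariates. Escanciano (2023) shows that distribution functions and quantiles of RCs have infinite efficiency bounds in this model. His argument rests on a discontinuity of the integrand, so it does not decide the case of mean WTP. Li, Zhang and Bing (2026) obtain nearly parametric rates for binary choice probabilities. Kong, Osterhaus and Pen (2026) give bias-aware intervals for a fixed-grid approximation to functionals such as mean WTP.

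The representation of welfare as an area under demand is due to Small and Rosen (1981); see also Hanemann (1984). Lewbel (1997) estimates such areas using a regressor with large support. Khan and Tamer (2010) show that the precision of large-support methods depends on that regressor's tails. Lower bounds for those larger models do not apply here, because logit errors identify the area even from bounded prices.

Several tools are borrowed. The interval follows the localization approach described by Ignatiadis and Wager (2022). Extrapolation bounds based on harmonic measure are classical; see Trefethen (2020). Deriving two-point lower bounds from best approximation follows Donoho and Liu (1991) and Wu and Yang (2019), and the latter find a similar square-root exponent in estimating support size. Separating ridge functions by directional derivatives is an old device; see Diaconis and Shahshahani (1984). The new step is Lemma C.1, a quantitative separation of infinitely many complex ridge functions.

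### 1.2 Structure of the rest of the paper

Section 2 defines the model and the functionals, and Section 3 gives the estimator and interval. Section 4 states the results and Section 5 concludes. Proofs are in the appendix.

## 2 Setup

### 2.1 The model

A decision maker chooses from $\mathcal Y=\{0,\dots,J\}$ according to

$$Y=\operatorname*{argmax}_{y\in\mathcal Y}\{W_y'\alpha+X_y'\beta-\lambda P_y+\varepsilon_y\}.$$

Prices $P_y$ and attributes $Z_y=(W_y,X_y)$ are measured relative to alternative $0$, for which they are zero. The vector $\alpha$ is non-random, and $(\lambda,\beta)$ has distribution $F$. The $\varepsilon_y$ are i.i.d. standard Gumbel, and $\varepsilon$, $(\lambda,\beta)$ and $(P,Z)$ are mutually independent. The vector $(P,Z)\in\mathbb R^q$ has distribution $G$. The data are $n$ i.i.d. copies of $(Y,P,Z)$.

**Assumption 2.1.** $\alpha$ lies in a known compact set. $F$ is a probability measure on a known product $\mathcal B$ of compact intervals with non-empty interior. The interval for $\lambda$ is $[\underline\lambda,\overline\lambda]$, with $\underline\lambda>0$.

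Let $\Theta$ be the set of all such $\theta=(\alpha,F)$. Write $M_y=(w_y'\alpha+x_y'\beta)/\lambda$ for the valuation of alternative $y$ at attributes $z$. The choice probabilities are

$$S_y(p,z;\theta)=\int\frac{e^{\lambda(M_y-p_y)}}{\sum_{j\in\mathcal Y}e^{\lambda(M_j-p_j)}}\,\mathrm dF.$$

### 2.2 The functionals: definition and examples

For a non-empty proper subset $A$ of $\mathcal Y$, the mean compensating variation for reducing the menu to $A$ is

$$\mathrm{cv}(A,p,z;\theta)=\int\frac1\lambda\log\frac{\sum_{y\in\mathcal Y}e^{\lambda(M_y-p_y)}}{\sum_{y\in A}e^{\lambda(M_y-p_y)}}\,\mathrm dF.$$

This paper studies functionals that are finite combinations of these, with known coefficients:

$$\tau(\theta)=c_0+\sum_i c_i\,\mathrm{cv}(A_i,p^{(i)},z^{(i)};\theta). \tag{2}$$

**Example 2.1** (Consumer surplus). The surplus from good $1$ at $(p^*,z^*)$ is $\tau_{\rm cs}=\mathrm{cv}(\mathcal Y\setminus\{1\},p^*,z^*;\theta)$.

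**Example 2.2** (Mean WTP). Let $\tau_{\rm wtp}=\int(\beta_1/\lambda)\,\mathrm dF$. For each $j\ge1$,

$$\mathrm{cv}(\{0\},p,z;\theta)-\mathrm{cv}(\{j\},p,z;\theta)+p_j=w_j'\!\int\frac{\alpha}{\lambda}\,\mathrm dF+x_j'\!\int\frac{\beta}{\lambda}\,\mathrm dF.$$

So $\tau_{\rm wtp}$ has the form (2) under a rank condition. The vectors $(w_j,x_j)$ at the chosen points must span a space that contains the coordinate vector of $\beta_1$.

### 2.3 An integral representation

Let $\Lambda(v)=1/(1+e^{-v})$. Raising the price of every alternative outside $A$ by $t$ moves relative prices to $p+te_A$, where $(e_A)_j=\mathbb I\{j\notin A\}-\mathbb I\{0\notin A\}$. Define $\Delta$ by

$$e^{\lambda\Delta}=\sum_{y\notin A}e^{\lambda(M_y-p_y)}\Big/\sum_{y\in A}e^{\lambda(M_y-p_y)}.$$

Direct calculation gives

$$\sum_{y\notin A}S_y(p+te_A,z;\theta)=\int\Lambda(\lambda(\Delta-t))\,\mathrm dF,\qquad \mathrm{cv}(A,p,z;\theta)=\int_0^\infty\!\!\int\Lambda(\lambda(\Delta-t))\,\mathrm dF\,\mathrm dt. \tag{3}$$

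## 3 The plug-in estimator and confidence interval

Measure the fit of $\theta$ by

$$L_n(\theta)=\max_{y\in\mathcal Y}\ \sup_{I}\ \Big|\frac1n\sum_{i=1}^n\mathbb I\{(P_i,Z_i)\in I\}\big(\mathbb I\{Y_i=y\}-S_y(P_i,Z_i;\theta)\big)\Big|,$$

where $I$ ranges over closed axis-parallel rectangles in $\mathbb R^q$. Let $\widehat\theta_n$ be a measurable choice with $L_n(\widehat\theta_n)\le\inf_\Theta L_n+1/n$, and set $\widehat\tau_n=\tau(\widehat\theta_n)$.

For $\eta\in(0,1)$, let $\mathrm{CI}_n$ be the smallest closed interval containing

$$\Big\{\tau(\theta):\ \theta\in\Theta,\ L_n(\theta)^2\le\frac{\log\{2(J+1)n^{2q}/\eta\}}{2n}\Big\}.$$

For given $\alpha$, each endpoint solves a linear program in $F$. No sieve dimension, penalty or knowledge of $G$ is required.

## 4 Theoretical results

Throughout, $\gamma\in[1,\infty]$ and $\nu=(1+1/\gamma)/2$.

### 4.1 Coverage and the upper bound

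The first assumption requires data near the price paths in (3).

**Assumption 4.1.** $\tau$ has the form (2), and there are $c,C>0$ with the following property. For each $i$ and $h\in(0,1]$, the cube with centre $(p^{(i)}+te_{A_i},z^{(i)})$ and half-side $h$ has $G$-probability at least

- $ch^q\exp(-Ct^\gamma)$ for all $t\ge0$, if $\gamma<\infty$;
- $ch^q$ for all $t\in[0,c]$, if $\gamma=\infty$.

Suppose, for example, that each $z^{(i)}$ has positive probability. The assumption holds with $\gamma=\infty$ if the conditional price density is bounded below near $p^{(i)}$. It holds with $\gamma=2$ if prices are conditionally non-degenerate Gaussian.

**Theorem 4.1** (Upper bound). *Let $J\ge1$ and let Assumption 2.1 hold. For every $n$ and $\theta\in\Theta$,*

$$\Pr{}_\theta(\tau(\theta)\in\mathrm{CI}_n)\ge1-\eta.$$

*If Assumption 4.1 also holds, there is $c>0$ such that, for all large $n$,*

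$$\sup_{\theta\in\Theta}\mathbb E_\theta\big[|\widehat\tau_n-\tau(\theta)|+\operatorname{length}(\mathrm{CI}_n)\big]\le\exp\{-c(\log n)^\nu\}.$$

The numbers of alternatives and of RCs affect $c$ but not $\nu$. With exponential price tails ($\gamma=1$) the rate is polynomial.

### 4.2 The lower bound

**Assumption 4.2.** If $\gamma=\infty$, then $\|P\|+\|X\|$ is bounded. Otherwise $\Pr(\|P\|+\|X\|>t)\le C\exp(-ct^\gamma)$ for some $c,C>0$ and all $t\ge0$.

**Assumption 4.3.** $J=1$. The covariate $W_1$ is absent or takes finitely many values. The first attribute in $X_1$ takes finitely many values, all integers. Either $\tau=\tau_{\rm wtp}$, or $\tau=\tau_{\rm cs}$ with the first attribute equal to a non-zero integer at $z^*$.

The first attribute may be a constant or a dummy, and rational levels are covered by a change of units. The other attributes with RCs may be continuous.

**Theorem 4.2** (Lower bound). *Let Assumptions 2.1, 4.2 and 4.3 hold with $\gamma>1$. Let $(\alpha_0,F_0)\in\Theta$, where $F_0$ dominates a positive multiple of Lebesgue measure on some non-empty open set $O\subset\mathcal B$. Then there is $C<\infty$ such that, for all large $n$, some distribution $F_n$ on $\mathcal B$ satisfies the following.*

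1. *$F_n-F_0$ has a $C^\infty$ density supported in a fixed compact subset of $O$. This density and each of its derivatives tend to zero uniformly.*
2. *$\lambda$ has the same marginal distribution under $F_n$ and $F_0$.*
3. *The distributions of the sample under $(\alpha_0,F_n)$ and $(\alpha_0,F_0)$ are within $2/n$ in total variation.*
4. *$\tau(\alpha_0,F_n)-\tau(\alpha_0,F_0)\ge d_n:=\exp\{-C(\log n)^\nu\log\log n\}$.*

It follows that any estimator errs by at least $d_n/2$, with probability at least $1/2-1/n$, under $F_0$ or under $F_n$. Any interval with coverage $1-\eta$ under both has length at least $d_n$, with probability at least $1-2\eta-2/n$, under $F_0$. A valid interval is therefore long even when the true density is triangular or truncated normal.

Write $\mathcal R_n=\inf_{\widetilde\tau_n}\sup_{\theta\in\Theta}\mathbb E_\theta|\widetilde\tau_n-\tau(\theta)|$, with the infimum over all estimators.

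**Corollary 4.1.** *Let Assumptions 2.1 and 4.1–4.3 hold with the same $\gamma\in(1,\infty]$.*

1. *The bounds (1) hold for all large $n$. In particular, $\mathcal R_n=\exp\{-(\log n)^{\nu+o(1)}\}$.*
2. *Fix $\alpha_0$, an integer $j\ge0$ and any estimator sequence $\widetilde\tau_n$. Within the complete metric space of $C^j$ probability densities on $\mathcal B$, those at which $\widetilde\tau_n-\tau=O_{\rm p}(n^{-c})$ for some $c>0$ form a meagre set.*

The second part shows that the slow rate does not come from insisting on uniformity.

### 4.3 More than two alternatives

Let $J\ge2$ and give each good a random constant, so that utility is $\lambda(M_y-P_y)+\varepsilon_y$ with $M_0=0$. Fix $\overline m>0$ and $D\in(0,\infty]$. Let $F$ be any distribution with

$$\lambda\in[\underline\lambda,\overline\lambda],\qquad |M_1|\le\overline m,\qquad -D\le M_y\le\overline m\quad(y\ge2).$$

When $D=\infty$, some consumers may dislike the rival goods arbitrarily strongly. Let $\tau$ be $\int M_1\,\mathrm dF$ or $\tau_{\rm cs}$, and let $\mathcal R_n(D)$ be the minimax error over this class.

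**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold with the same $\gamma\in(1,\infty]$.*

1. *$\mathcal R_n(\infty)$ satisfies (1) for all large $n$.*
2. *If $\tau=\tau_{\rm cs}$ and $P_y=p^*_y$ almost surely for $y\ge2$, then $\mathcal R_n(D)$ satisfies (1) for every $D$ and all large $n$.*
3. *If $\gamma=\infty$, there are $C,D_0,n_0$ such that, for $D\ge D_0$ and $n\ge n_0$,*

$$\mathcal R_n(D)\ge n^{-C\exp(-\underline\lambda D/2)}\exp\{-C\sqrt{\log n}\,\log\log n\}.$$

When all prices vary and $D$ is finite, I do not know whether a polynomial rate is attainable. With bounded prices, part 3 shows that its exponent would be exponentially small in $D$.

### 4.4 Relation to faster rates

**Remark 4.1** (The root-$n$ theorem). Theorem 4.3 of Rafi (2024) assumes, in Assumption C.1(i), that the eigenvalues of the sieve information matrix are bounded away from zero. This cannot hold as the sieve dimension $K_n$ grows. In that paper's notation, the score for the orthonormal basis function $\psi_k$ is $2P_0^{-1}\int\kappa h_0\psi_k$. By Bessel's inequality, the squared scores sum to at most $4P_0^{-2}\int\kappa^2h_0^2\le4/P_0$, which has expectation $4(J+1)$. The smallest eigenvalue is therefore at most $4(J+1)/K_n$.

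**Remark 4.2** (The role of a random price coefficient). Suppose $\lambda$ is a known constant. Then demand in (3), divided by $\zeta=e^{-\lambda t}$, is a bounded holomorphic function of $\zeta$ near $[0,1]$. The surplus is $1/\lambda$ times its integral over $[0,1]$, and the two-constants theorem used in Appendix A gives a polynomial rate. Theorem 4.2 shows that allowing $\lambda$ to range over any interval, however short, removes this possibility.

## 5 Conclusion

In binary choice, under Assumptions 2.1 and 4.1–4.3, logit errors identify mean WTP for a discrete attribute from a short interval of prices. They do not make it estimable at a polynomial rate when prices are bounded or Gaussian, and smoothness of the taste density does not help. Heavier price tails do help, and exponential tails restore a polynomial rate. Two questions remain open: the factor $\log\log n$ in (1), and the rate with several varying prices and a fixed compact support.

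## References

Allen, Roy, and John Rehbeck. 2020. "Identification of Random Coefficient Latent Utility Models." arXiv:2003.00276.

Devroye, Luc, László Györfi, and Gábor Lugosi. 1996. *A Probabilistic Theory of Pattern Recognition.* Springer.

Diaconis, Persi, and Mehrdad Shahshahani. 1984. "On Nonlinear Functions of Linear Combinations." *SIAM Journal on Scientific and Statistical Computing* 5 (1): 175–191.

Donoho, David L., and Richard C. Liu. 1991. "Geometrizing Rates of Convergence, II." *The Annals of Statistics* 19 (2): 633–667.

Escanciano, Juan Carlos. 2023. "Irregular Identification of Structural Models with Nonparametric Unobserved Heterogeneity." *Journal of Econometrics.* arXiv:2005.08611.

Fox, Jeremy T., Kyoo il Kim, Stephen P. Ryan, and Patrick Bajari. 2012. "The random coefficients logit model is identified." *Journal of Econometrics* 166 (2): 204–212.

Hanemann, W. Michael. 1984. "Welfare Evaluations in Contingent Valuation Experiments with Discrete Responses." *American Journal of Agricultural Economics* 66 (3): 332–341.

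Ignatiadis, Nikolaos, and Stefan Wager. 2022. "Confidence Intervals for Nonparametric Empirical Bayes Analysis." *Journal of the American Statistical Association* 117 (539): 1149–1166.

Khan, Shakeeb, and Elie Tamer. 2010. "Irregular Identification, Support Conditions, and Inverse Weight Estimation." *Econometrica* 78 (6): 2021–2042.

Kong, Lingwei, Maximilian Osterhaus, and Michael Pen. 2026. "From dense grids to valid inference: Accounting for regularization bias in nonparametric random coefficient models." arXiv:2607.25416.

León, Gianmarco, and Edward Miguel. 2017. "Risky Transportation Choices and the Value of a Statistical Life." *American Economic Journal: Applied Economics* 9 (1): 202–228.

Lewbel, Arthur. 1997. "Semiparametric Estimation of Location and Other Discrete Choice Moments." *Econometric Theory* 13 (1): 32–51.

Li, Muheng, Peize Zhang, and Xin Bing. 2026. "Nonparametric Maximum Likelihood Estimation for Mixtures of Logistic Regressions." arXiv:2611.14445.

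Rafi, Ahnaf. 2024. "Nonparametric inference for a class of functionals in the random coefficients logit model." Working paper, Northwestern University, version of January 16.

Ransford, Thomas. 1995. *Potential Theory in the Complex Plane.* Cambridge University Press.

Small, Kenneth A., and Harvey S. Rosen. 1981. "Applied Welfare Economics with Discrete Choice Models." *Econometrica* 49 (1): 105–130.

Trefethen, Lloyd N. 2020. "Quantifying the ill-conditioning of analytic continuation." *BIT Numerical Mathematics* 60: 901–915.

Wu, Yihong, and Pengkun Yang. 2019. "Chebyshev polynomials, moment matching, and optimal estimation of the unseen." *The Annals of Statistics* 47 (2): 857–883.

# Appendix

Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. The total variation norm of a signed measure is $\|\mu\|$. Two facts from Ransford (1995, Sections 4.3 and 5.5) are used.

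*Two-constants theorem.* Let $f$ be holomorphic with $|f|\le1$ on a domain with non-polar boundary. If $\limsup|f|\le\epsilon$ at every point of a Borel subset of the boundary, then $|f|\le\epsilon^{\omega}$, where $\omega$ is the harmonic measure of that subset.

*Bernstein–Walsh inequality.* Let $S\subset\mathbb R$ be compact and non-polar, with Green function $g_S$ having its pole at infinity. A polynomial of degree at most $N$ that is bounded by $B$ on $S$ is bounded by $Be^{Ng_S(w)}$ at $w\in\mathbb C$.

For an interval, $g_{[a,b]}(w)=\log|\varsigma+\sqrt{\varsigma^2-1}|$ with $\varsigma=(a+b-2w)/(b-a)$. Hence

$$g_{[a,b]}(w)\le C\sqrt{|w-a|/(b-a)}. \tag{4}$$

For $a>0$, the set $\{w\in\mathbb R:w^2\in[a,b]\}$ has Green function $\tfrac12g_{[a,b]}(w^2)$.

## A Proof of Theorem 4.1

### A.1 An extrapolation lemma

**Lemma A.1.** *Let $\mu$ be a signed measure with $\|\mu\|\le1$ on pairs $(\lambda,\Delta)$ satisfying $0<\lambda_1\le\lambda\le\lambda_2$ and $\Delta\le\overline\Delta$. Put $f(t)=\int\Lambda(\lambda(\Delta-t))\,\mathrm d\mu$. If $|f|\le\epsilon\le1$ on $[0,\ell]$, where $\ell\ge\ell_0>0$, then*

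$$|f(t)|\le\epsilon^{c\ell/(\ell+t)}\qquad(t\ge0),$$

*with $c$ depending only on $\lambda_1,\lambda_2,\overline\Delta,\ell_0$.*

*Proof.* We have $|\Lambda(v)|\le1$ if $|\operatorname{Im}v|\le\pi/2$ or $\operatorname{Re}v\le-1$. So $f$ is holomorphic and bounded by one on the strip $|\operatorname{Im}t|<\pi/(2\lambda_2)$ and on the half-plane $\operatorname{Re}t>t_0:=|\overline\Delta|+1/\lambda_1$.

Put $\ell'=\max\{\ell,2t_0\}$. The two-constants theorem on the strip minus $[0,\ell_0]$ gives $|f|\le\epsilon^{c_1}$ on $[0,2t_0]$ for some $c_1\in(0,1]$. The same bound then holds on $[0,\ell']$.

Next, remove the slit $(t_0,\ell']$ from the half-plane. The map $t\mapsto\{(t-t_0)^2-(\ell'-t_0)^2\}^{1/2}$ sends this domain onto the right half-plane. It sends the slit onto the imaginary segment with endpoints $\pm\mathrm i(\ell'-t_0)$. At real $t>\ell'$, the slit therefore has harmonic measure

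$$\frac2\pi\arcsin\frac{\ell'-t_0}{t-t_0}\ge\frac{\ell'}{\pi t}.$$

A second application of the two-constants theorem finishes the proof. □

### A.2 Proof of the theorem

Condition on the covariates. Rectangles select at most $n^{2q}$ distinct non-empty subsets of the sample. Hoeffding's inequality and a union bound give

$$\Pr{}_\theta(L_n(\theta)>x)\le2(J+1)n^{2q}e^{-2nx^2}.$$

This proves coverage. It also shows that, with probability at least $1-1/n$, both the true parameter and $\widehat\theta_n$ lie in

$$\Theta_n=\{\theta:L_n(\theta)\le C\sqrt{\log n/n}\}.$$

For $C$ large, every parameter used to form $\mathrm{CI}_n$ lies in $\Theta_n$ too.

Let $G_n$ be the empirical distribution of the covariates. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, Theorem 12.5) gives

$$\Pr\big(\sup_I|G_n(I)-G(I)|>x\big)\le8(n+1)^{2q}e^{-nx^2/32}.$$

For large $n$, this supremum is thus at most $n^{-1/3}$ with probability at least $1-1/n$. Work on that event.

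Put $h=n^{-1/(8q)}$ and $\ell=c_2(\log n)^{1/\gamma}$, with $c_2\le1$ small. For $t\le\ell$, the cubes in Assumption 4.1 have $G$-probability at least $cn^{-1/4}$, and so have $G_n$-probability at least $cn^{-1/4}/2$.

Take $\theta,\theta'\in\Theta_n$. The average of $S_y(\cdot;\theta)-S_y(\cdot;\theta')$ over the sample points in such a cube is at most $Cn^{-1/4}\sqrt{\log n}$ in absolute value. Choice probabilities are Lipschitz in $(p,z)$, uniformly over $\Theta$. The difference at the centre of the cube is therefore at most $Ch$.

Fix one term of (2). Let $\mu$ be half the difference between the laws of $(\lambda,\Delta)$ under $\theta$ and $\theta'$, and note that $\Delta$ is uniformly bounded above. By (3), the function $f$ of Lemma A.1 satisfies $|f|\le n^{-c}$ on $[0,\ell]$. Also $|f(t)|\le Ce^{-\underline\lambda t}$ for $t\ge0$. With $t_n=\sqrt{\ell\log n}\ge\ell$, Lemma A.1 gives

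$$\int_0^\infty|f|\le t_n\exp\Big\{-\frac{c\,\ell\log n}{2t_n}\Big\}+Ce^{-\underline\lambda t_n}\le Ce^{-ct_n}.$$

Hence $|\tau(\theta)-\tau(\theta')|\le Ce^{-ct_n}$, where $t_n=\sqrt{c_2}(\log n)^\nu$. Since $\tau$ is bounded, the excluded events add at most $C/n$ to the expectation. □

## B Proofs of the lower bounds

### B.1 The main lemma

In this section and the next, $m$ denotes WTP for the discrete attribute and $s=1/\lambda$. Fix a finite non-empty list of pairs $(u_r,x_r)$, with $u_r$ real and $x_r$ a non-zero integer. Fix also a closed square $Q\subset\mathbb R\times(0,\infty)$ and a bounded interval $I$. For a signed measure $\mu$ on $Q$, define

$$f_r(p)=\int\Lambda\Big(u_r+\frac{x_rm-p}{s}\Big)\mathrm d\mu,\qquad g(p)=\int s\log\Big(1+\exp\Big\{u_1+\frac{x_1m-p}{s}\Big\}\Big)\mathrm d\mu.$$

**Lemma B.1.** *There are $c,C>0$ such that, for every large integer $N$, some $\mu$ with $\|\mu\|=1$ satisfies:*

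*(a) $\mu$ integrates every continuous function of $s$ to zero;*

*(b) $|f_r(p)|\le\exp\{-cN/(1+|p|)\}$ for all $r$ and all real $p$;*

*(c) $\int m\,\mathrm d\mu\ge\delta_N:=\exp(-C\sqrt N\log N)$.*

*There is also a $\mu$ with $\|\mu\|=1$ that satisfies (a), (b) and*

*(c′) $\inf_{p\in I}g(p)\ge\delta_N$.*

*Proof.* See Appendix C. □

### B.2 Proof of Theorem 4.2

Write $X_1=(x,\widetilde x)$, where $x$ is the discrete attribute, and $\beta=(\beta_1,\widetilde\beta)$. Use the smooth coordinates $(m,s,\widetilde m)=(\beta_1,1,\widetilde\beta)/\lambda$. A consumer chooses good $1$ with probability

$$\Lambda\big(u+(xm+\widetilde x'\widetilde m-p)/s\big),\qquad u=w_1'\alpha_0.$$

Let the list $(u_r,x_r)$ contain every value of $(u,x)$ in the support with $x\ne0$. If $\tau=\tau_{\rm cs}$, put the value at $z^*$ first in the list.

Let $Q$ be a small square centred at $(m_0,s_0)$, where $(m_0,s_0,\widetilde m_0)$ represents a point of $O$. Let $\chi(a,b,\widetilde m)$ be a $C^\infty$ probability density supported near $(1,0,\widetilde m_0)$, with $a\ge1/2$ on its support. Take $\mu$ from Lemma B.1. Let $\mu^*$ be the image of $\mu\otimes\chi$ under

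$$(m,s,a,b,\widetilde m)\mapsto(am+b,\ as,\ \widetilde m).$$

Its density at $(m^*,s^*,\widetilde m)$ is

$$\int\chi\big(s^*/s,\ m^*-ms^*/s,\ \widetilde m\big)\,s^{-1}\,\mathrm d\mu(m,s).$$

Every derivative of this density is bounded uniformly in $N$. If $Q$ and the support of $\chi$ are small enough, the density is supported in a fixed compact subset of $O$. By (a), $\mu^*$ has zero $s$-marginal. So $F_n=F_0+\mu^*/\log n$ is a probability measure for large $n$, and parts 1 and 2 hold whatever $N$ is.

The integral of the choice probability against $\mu^*$ is zero when $x=0$. When $(u,x)=(u_r,x_r)$, it equals

$$\int f_r\big((p-x_rb-\widetilde x'\widetilde m)/a\big)\,\mathrm d\chi.$$

By (b), this is at most $\exp\{-cN/(1+|p|+\|\widetilde x\|)\}$ in absolute value.

Choose $\ell=C_1(\log n)^{1/\gamma}$ so that $\Pr(\|P\|+\|X\|>\ell)\le n^{-2}$. Then choose $N=\lceil C_2(1+\ell)\log n\rceil$ so that $e^{-cN/(1+\ell)}\le n^{-2}$. The laws of a single observation are within $2n^{-2}$ in total variation, which proves part 3.

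For mean WTP, (a) and (c) give $\int m\,\mathrm d\mu^*=\int a\,\mathrm d\chi\int m\,\mathrm d\mu\ge\delta_N/2$. For consumer surplus, the corresponding integral is

$$\int a\,g\big((p^*-x_1b-\widetilde x^{*\prime}\widetilde m)/a\big)\,\mathrm d\chi.$$

This is at least $\delta_N/2$ by (c′), once $I$ contains all the arguments of $g$. Finally, $\sqrt N\log N\le C(\log n)^\nu\log\log n$, which proves part 4. □

### B.3 Proof of Corollary 4.1

Part 1 combines Theorem 4.1 with Theorem 4.2, taking $F_0$ uniform.

For part 2, let $\mathcal F_k$ be the set of densities at which

$$\Pr(|\widetilde\tau_n-\tau|>n^{-1/k})\le1/4\quad\text{for all }n\ge k.$$

Every density at which the rate is polynomial belongs to some $\mathcal F_k$. Each $\mathcal F_k$ is closed by Fatou's lemma, because $\tau$ is continuous in the density and the law of the sample is continuous in total variation.

Suppose $F_0$ is interior to $\mathcal F_k$. Then the distributions $F_n$ of Theorem 4.2 belong to $\mathcal F_k$ for large $n$. Since $\nu<1$, eventually $d_n>2n^{-1/k}$. The two events $|\widetilde\tau_n-\tau(\alpha_0,F)|\le n^{-1/k}$, for $F=F_0$ and $F=F_n$, are then disjoint. Under $F_0$ their probabilities are at least $3/4$ and $3/4-2/n$, a contradiction. □

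### B.4 Proof of Theorem 4.3

Appendix A.2 uses only the bounds on $\lambda$, the Lipschitz property, boundedness of $\tau$ and an upper bound on $\Delta$. These hold here for $A=\{0\}$, $\{1\}$ and $\mathcal Y\setminus\{1\}$, even when $D=\infty$. This gives the upper bounds.

For the lower bounds, take $Q\subset[-\overline m,\overline m]\times[1/\overline\lambda,1/\underline\lambda]$, set $M_1=m$, and choose $N$ as in Appendix B.2. A signed measure with mass zero and norm one is half the difference of two probability measures, namely twice its positive and negative parts. In each case below, the two resulting sample laws are within $C/n$ in total variation. The minimax error is then at least a constant times the difference in $\tau$.

*Part 1.* Apply Lemma B.1 with the single pair $(0,1)$, and set $M_y=-D'$ for $y\ge2$. For fixed $n$, let $D'\to\infty$. By dominated convergence, the sample laws and the values of $\tau$ converge to those of the binary model. A sufficiently large $D'$ gives the claim.

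*Part 2.* For $y\ge2$, set $M_y=p_y^*+sv_y$. Choose the constants $v_y$, and then $Q$, so that $M_y\in[-D,\overline m]$ on $Q$. Good $1$ is chosen with probability $\Lambda(u+(m-p_1)/s)$, where $u=-\log(1+\sum_{y\ge2}e^{v_y})$. The other choice probabilities are constant multiples of one minus this. The integral of the surplus against $\mu$ is $g(p_1^*)$ for the pair $(u,1)$, so Lemma B.1 applies.

*Part 3.* For $y\ge2$, set $M_y=s\log\zeta$ with $\zeta\in[\zeta_0,\zeta_1]$, where $\zeta_0=e^{-\underline\lambda D}$. Choose $\zeta_1\le1$, independently of $D$, so that $4\zeta_1\sum_{y\ge2}e^{-\lambda p_y}\le1/2$ for all admissible $\lambda$, at $p^*$ and at all prices in the support. Then $M_y\in[-D,0]$.

The choice probabilities and the integrand of $\tau$ are holomorphic and uniformly bounded on $|\zeta|\le4\zeta_1$. At $\zeta=0$ they equal their binary counterparts. Their Taylor polynomials of degree $k=\lceil2\log n\rceil$ have error at most $C4^{-k}\le Cn^{-2}$ on $[0,\zeta_1]$.

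For large $D$, the Bernstein–Walsh inequality, (4) and the Hahn–Banach theorem give a signed measure $\sigma$ on $[\zeta_0,\zeta_1]$ that reproduces the value at zero of every polynomial of degree at most $k$, with

$$1\le\|\sigma\|\le\exp\{Ck\sqrt{\zeta_0/\zeta_1}\}\le n^{C\exp(-\underline\lambda D/2)}\le n.$$

Use $\mu\otimes\sigma/\|\sigma\|$, with $\mu$ as in part 1. It integrates each choice probability to $O(n^{-2})$. It integrates the integrand of $\tau$ to at least $\delta_N/\|\sigma\|-Cn^{-2}\ge\delta_N/(2\|\sigma\|)$. □

## C Proof of Lemma B.1

### C.1 An approximation problem and its pole expansion

Write $Q_\rho=\{|m-m_0|\le\rho,\ |s-s_0|\le\rho\}$. After shrinking $Q$, assume $Q=Q_{2\rho}$ with $\rho\le s_0/4$. Put

$$p_r=u_rs_0+x_rm_0,\qquad v_r=u_r+(x_rm-p_r)/s.$$

Let $\mathcal V_N\subset C(Q)$ be the span of all continuous functions of $s$ and the functions $s^{-j}\Lambda^{(j)}(v_r)$, for all $r$ and $0\le j\le N$. The two targets are

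$$\phi_{\rm wtp}=m,\qquad\phi_{\rm cs}=s\log(1+e^{v_1}).$$

Fix a target $\phi$ and $T\in\mathcal V_N$. Put $E=T-\phi$ and $\delta=\sup_Q|E|$. The aim is a lower bound on $\delta$. No constant below depends on $T$.

Define

$$\Xi_r=\{(u_r+\mathrm i\pi l)/x_r:\ l\text{ odd}\},\qquad\Xi=\bigcup_r\Xi_r,$$

$$z_\xi(m,s)=m-m_0+(s-s_0)\operatorname{Re}\xi+\mathrm is\operatorname{Im}\xi.$$

Since $x_r$ is an integer, each $\Xi_r$ is invariant under translation by $2\pi\mathrm i$. So $\Xi$ is a finite union of progressions $\xi+2\pi\mathrm i\mathbb Z$, and it contains no real point. On $Q$, the quantities $|z_\xi|$, $|\xi|$ and $|\operatorname{Im}\xi|$ are comparable, uniformly in $\xi$. Also $\partial_mz_\xi=1$ and $\partial_sz_\xi=\xi$.

For $\xi=(u_r+\mathrm i\pi l)/x_r$ we have $v_r+\mathrm i\pi l=x_rz_\xi/s$. The partial fraction expansion $\Lambda'(v)=-\sum_{l\text{ odd}}(v+\mathrm i\pi l)^{-2}$ therefore gives

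$$s^{-1}\partial_m\big[s^{-j}\Lambda^{(j)}(v_r)\big]=\frac{(j+1)!}{(-x_r)^{j+1}}\sum_{\xi\in\Xi_r}z_\xi^{-j-2},\qquad s^{-1}\partial_m^2\phi_{\rm cs}=-\sum_{\xi\in\Xi_1}z_\xi^{-2}. \tag{5}$$

Consequently,

$$U:=s^{-1}\partial_m^2E=\sum_{\xi\in\Xi}\Phi_\xi(z_\xi),\qquad\Phi_\xi(z)=\sum_{j=j_0}^{N+3}c_{\xi,j}z^{-j},\qquad\Phi_{\xi+2\pi\mathrm i}=\Phi_\xi. \tag{6}$$

For $\phi_{\rm wtp}$, $j_0=3$. For $\phi_{\rm cs}$, $j_0=2$ and $c_{\xi,2}=1$ on $\Xi_1$. Each fixed partial derivative of the general term in (5) or (6) is $O(|\xi|^{-2})$ on $Q$, so these series may be differentiated term by term.

The following *covering property* will be used twice. There is $h_1\ge1$ such that, for every progression in $\Xi$ and every $z$ in

$$\Sigma=\{z:\ |\operatorname{Re}z|\le\rho/2,\ |\operatorname{Im}z|\ge h_1\},$$

we can write $z=z_\xi(m,s)$ with $(m,s)\in Q_\rho$, $\xi$ in that progression, and $|\operatorname{Im}\xi-\operatorname{Im}z/s_0|\le\pi$. To see this, choose $\xi$ satisfying the last inequality and set

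$$s=\operatorname{Im}z/\operatorname{Im}\xi,\qquad m=m_0+\operatorname{Re}z-(s-s_0)\operatorname{Re}\xi.$$

Then $|s-s_0|\le\pi s_0/|\operatorname{Im}\xi|$, so $(m,s)\in Q_\rho$ when $h_1$ is large.

### C.2 Separating the poles

**Lemma C.1.** *For large $N$ there is an integer $k\in[\sqrt N,C\sqrt N]$ such that*

$$\big|z_\xi^{k+j_0}\Phi_\xi^{(k)}(z_\xi)\big|\le N^{Ck}\delta\qquad\text{for all }\xi\in\Xi\text{ and }(m,s)\in Q_\rho.$$

*Proof.* Put $h=\sqrt N$ and $K=\Gamma h$, where $\Gamma\ge1$ will be chosen at the end. Until then, constants do not depend on $\Gamma$. Let

$$\Xi(K)=\{\xi\in\Xi:|\operatorname{Im}\xi|\le K\},\qquad k=\#\Xi(K)-1,$$

so that $cK\le k\le CK$. Define $H_\xi(1/z)=z^{k+j_0}\Phi_\xi^{(k)}(z)$. Then $H_\xi$ is a polynomial of degree at most $N+1$ that depends only on the progression containing $\xi$. Set

$$B=\max_{\xi\in\Xi(h)}\ \max_{Q_\rho}|H_\xi(1/z_\xi)|,\qquad B^*=\sup_{\xi\notin\Xi(h)}\ \sup_{Q}|H_\xi(1/z_\xi)|.$$

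*Step 1: the near poles control the far poles.* By the covering property, $|H_\xi(1/(\mathrm iy))|\le B$ for every $\xi$ and every real $y$ with $h_1\le|y|\le s_0h/2$. Thus $w\mapsto H_\xi(\mathrm iw)$ is bounded by $B$ on

$$\{w\in\mathbb R:\ 4/(s_0h)^2\le w^2\le1/h_1^2\}.$$

By (4), the Green function of this set is at most $C/h$ on any disc $|w|\le C'/h$ with $C'$ fixed. For $\xi\notin\Xi(h)$ we have $|1/z_\xi|\le2/(s_0h)$ on $Q$. The Bernstein–Walsh inequality gives

$$B^*\le e^{CN/h}B=e^{Ch}B. \tag{7}$$

*Step 2: isolating one pole.* Let $B$ be attained at $\xi_0\in\Xi(h)$ and $(m_1,s_1)\in Q_\rho$, and put $z_*=z_{\xi_0}(m_1,s_1)$. Define

$$\mathcal D=\prod_{\xi\in\Xi(K)\setminus\{\xi_0\}}(\partial_s-\xi\partial_m),\qquad\Pi(w)=\prod_{\xi\in\Xi(K)\setminus\{\xi_0\}}(w-\xi).$$

Since $\mathcal D[\Phi_\xi(z_\xi)]=\Pi(\xi)\Phi_\xi^{(k)}(z_\xi)$,

$$\mathcal DU=\Pi(\xi_0)\Phi^{(k)}_{\xi_0}(z_{\xi_0})+\sum_{\xi\notin\Xi(K)}\Pi(\xi)\Phi^{(k)}_\xi(z_\xi). \tag{8}$$

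In the sum, $|\Pi(\xi)|\le(C|\xi|)^k$ and $|\Phi_\xi^{(k)}(z_\xi)|\le B^*(c|\xi|)^{-k-j_0}$. As $\sum_\Xi|\xi|^{-2}<\infty$, the sum is at most $C^kB^*$ in modulus on $Q$.

The set $\Xi$ is a finite union of progressions with a common period. So the $j$th nearest point of $\Xi\setminus\{\xi_0\}$ to $\xi_0$ is at distance at least $cj$. Hence $|\Pi(\xi_0)|\ge c^kk!\ge(cK)^k$, with a smaller $c$ in the last bound. Since $|z_*|\le Ch$,

$$\big|\Pi(\xi_0)\Phi^{(k)}_{\xi_0}(z_*)\big|\ge(cK)^k(Ch)^{-k-3}B\ge(c\Gamma)^k(Ch)^{-3}B. \tag{9}$$

*Step 3: averaging.* For a small fixed $\epsilon>0$, put

$$\psi_0(z)=\frac{k+4}{\pi\epsilon^2}\Big(1-\frac{|z|^2}{\epsilon^2}\Big)_+^{k+3},\qquad\psi(m,s)=|\operatorname{Im}\xi_0|\,\psi_0\big(z_{\xi_0}(m,s)-z_*\big).$$

The affine map $(m,s)\mapsto z_{\xi_0}$ has absolute Jacobian $|\operatorname{Im}\xi_0|$, and its inverse is Lipschitz uniformly in $\xi_0$. So $\psi$ is a $C^{k+2}$ probability density supported in the interior of $Q$. Because $\psi_0$ is radial, the mean value property gives

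$$\int\psi\,\Phi_{\xi_0}^{(k)}(z_{\xi_0})\,\mathrm dm\,\mathrm ds=\Phi_{\xi_0}^{(k)}(z_*).$$

On its support, $\psi_0$ is a polynomial of degree $2k+6$ in $(\operatorname{Re}z,\operatorname{Im}z)/\epsilon$, and the absolute values of its coefficients sum to at most $C^k$. Its partial derivatives of order $k+2$ are therefore at most $(Ck)^{k+2}$. In these coordinates each factor of $\mathcal D$ has coefficients at most $CK$. Integration by parts gives

$$\Big|\int\psi\,\mathcal DU\Big|=\Big|\int s^{-1}E\,\partial_m^2\mathcal D\psi\Big|\le(CK)^{2k+2}\delta.$$

*Step 4: absorbing the far poles.* Integrate (8) against $\psi$, and use (7) and (9):

$$(c\Gamma)^k(Ch)^{-3}B\le(CK)^{2k+2}\delta+C^ke^{Ch}B.$$

For large $\Gamma$ we have $k\ge h$, so $(Ch)^3$ and $e^{Ch}$ are both bounded by a constant to the power $k$. Thus

$$(c_3\Gamma)^kB\le(CK)^{2k+2}\delta+C_3^kB,$$

where $c_3>0$ and $C_3\ge1$ do not depend on $\Gamma$. Fix $\Gamma\ge2C_3/c_3$. Then $B\le(CK)^{2k+2}\delta\le N^{Ck}\delta$, and (7) gives a bound of the same form for $B^*$. □

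### C.3 The lower bound on approximation

**Lemma C.2.** *For either target and all large $N$, $\delta\ge\exp(-C\sqrt N\log N)$.*

*Proof.* Let $\epsilon_N=N^{Ck}\delta$ be the bound in Lemma C.1. It suffices to show that $\epsilon_N\ge c$.

*Consumer surplus.* Let $\xi$ tend to infinity along a progression in $\Xi_1$. Since $c_{\xi,2}=1$, Lemma C.1 gives $(k+1)!=|H_\xi(0)|\le\epsilon_N$.

*Mean WTP.* By Lemma C.1 and the covering property, $|\Phi_\xi^{(k)}(z)|\le\epsilon_N|\operatorname{Im}z|^{-k-3}$ for all $\xi$ and all $z\in\Sigma$. All derivatives of $\Phi_\xi$ vanish at infinity. Repeated integration along vertical half-lines therefore gives

$$|\Phi_\xi^{(j)}(z)|\le\epsilon_N|\operatorname{Im}z|^{-j-3}\qquad(0\le j\le k,\ z\in\Sigma). \tag{10}$$

Fix $K_0$ and $\rho_0\le\rho$, independently of $N$, such that $k_0:=\#\Xi(K_0)\ge1$ and $z_\xi(Q_{\rho_0})\subset\Sigma$ for all $\xi\notin\Xi(K_0)$. For large $N$ we have $k_0\le k$. Let

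$$\mathcal D_0=\prod_{\xi\in\Xi(K_0)}(\partial_s-\xi\partial_m).$$

By (5), $s^{-1}\partial_mT=\sum_\xi\Psi_\xi(z_\xi)$ with $\Psi_\xi'=\Phi_\xi$. So (10) gives, on $Q_{\rho_0}$,

$$\big|\mathcal D_0(s^{-1}\partial_mT)\big|\le C\sum_{\xi\notin\Xi(K_0)}|\xi|^{k_0}\big|\Phi_\xi^{(k_0-1)}(z_\xi)\big|\le C\epsilon_N.$$

For the target, on the other hand,

$$\mathcal D_0(s^{-1}\partial_m\phi_{\rm wtp})=(-1)^{k_0}k_0!\,s^{-k_0-1}.$$

This has constant sign and is bounded away from zero. Integrate $\mathcal D_0(s^{-1}\partial_mE)$ against a fixed smooth probability density supported in $Q_{\rho_0}$. By the last two displays, the result has modulus at least $c-C\epsilon_N$. By integration by parts, it has modulus at most $C\delta\le C\epsilon_N$. Hence $\epsilon_N$ is bounded below by a positive constant. □

### C.4 Completing the proof of Lemma B.1

Lemma C.2 bounds the distance in $C(Q)$ from $\phi$ to $\mathcal V_N$. The Hahn–Banach and Riesz representation theorems then give a signed measure $\mu$ on $Q$ that annihilates $\mathcal V_N$, with

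$$\|\mu\|=1,\qquad\int\phi\,\mathrm d\mu\ge\exp(-C\sqrt N\log N).$$

This proves (a), and it proves (c) when $\phi=\phi_{\rm wtp}$.

For $0\le j\le N$,

$$f_r^{(j)}(p_r)=(-1)^j\int s^{-j}\Lambda^{(j)}(v_r)\,\mathrm d\mu=0.$$

The function $f_r$ is holomorphic and bounded by one on the disc of radius $\pi s_0/4$ about $p_r$. By the Schwarz lemma, $|f_r|\le2^{-N}$ on the concentric disc of half that radius.

Since $\mu$ has mass zero and $\Lambda(v)=1-\Lambda(-v)$,

$$\pm f_r(p_r\pm t)=\int\Lambda\big((\pm sv_r-t)/s\big)\,\mathrm d\mu.$$

Applying Lemma A.1 with each sign, $\ell=\pi s_0/8$ and $\epsilon=2^{-N}$ proves (b).

Finally, let $\phi=\phi_{\rm cs}$. Then $g(p_1)=\int\phi\,\mathrm d\mu$ and $g'=-f_1$. By (b), $|g(p)-g(p_1)|\le Ce^{-cN}$ for $p\in I$. This proves (c′) after increasing the constant in $\delta_N$. □
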